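# Causal Discovery from the Histogram of One Zero-Inflated Count

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-inflated generalized hypergeometric directed acyclic graphs (ZiG-DAGs) were introduced to learn causal structure from the joint distribution of several counts. We ask how much of that structure survives in the distribution of a single count. For linear ZiG-DAGs built from the usual unbounded count families, we prove that at almost all coefficients one node determines everything upstream of it. Its marginal distribution gives the number of its ancestors, the graph among them, the hypergeometric family of each, and all their coefficients, including those of the parent-dependent zero inflation. The graph is arbitrary. Competing networks may have any size, provided that the coefficients entering each rate are rationally independent, and we show that some restriction on competitors is necessary. It follows that a generic network is the unique sparsest one with its univariate marginals. For inhibitory networks, a penalized fit to one histogram recovers the hidden graph and estimates its parameters at rate $n^{-1/2}$, on an open set of parameters of full measure.

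**Keywords:** Bayesian network; Causal identifiability; Latent variables; Mixture model; Zero-inflated count data.

## 1. Introduction

Causal discovery usually starts from dependence among variables that are measured together. In many studies, however, most of the relevant variables are not measured, or are measured on different units. An assay may count one transcript per cell, for example, while its regulators go unrecorded.

This paper studies the extreme case for the ZiG-DAGs of Choi and Ni (2023). In these models each node follows a zero-inflated generalized hypergeometric distribution, and its parents act on both its rate and its probability of an extra zero. We observe one node and ask what its histogram says about the network that produced it.

Existing identifiability theorems for count networks use the joint distribution of all nodes. They cover Poisson and generalized hypergeometric models (Park and Raskutti, 2015; Park and Park, 2019) and their zero-inflated versions (Choi et al., 2020; Choi and Ni, 2023). Recent extensions treat semiparametric generalized linear models (Song et al., 2026) and thinning models (Gao et al., 2026); see Ni (2026) for a review. Hidden confounders have been handled with instruments (Wang et al., 2023) or interventions (Zhang and Li, 2026).

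The closest work recovers graphs among discrete latent variables. Kivva et al. (2021) reduce this task to the identification of mixtures, a strategy that we also follow. Their conditions allow at most one hidden variable when one variable is observed. Lee and Gu (2025) identify deep networks generically when each latent variable has at least three children and the layers shrink with depth. Zhang et al. (2026) distinguish latent variables by their patterns of shared measurements. Sturma et al. (2023) treat unpaired multivariate domains in a linear model.

Two further ideas come from other fields. Fefferman (1994) reconstructs a neural network layer by layer from its input–output map, under irrationality conditions on its weights. Behr and Munk (2017) recover several discrete sources from one linear combination. In our problem there is no input to vary, every layer adds noise from an unknown family, and zero inflation reweights the parents by an unknown logistic factor.

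We prove that one marginal distribution nevertheless determines the whole ancestral network, generically and for every graph. The proof has two main ingredients. First, a countable mixture determines its own hypergeometric family. Second, the logistic factor can be removed by comparing two competing networks with each other. The theorem holds for any set of observed nodes. It therefore also gives a generic answer to the question of Choi and Ni (2023, Section 7) on latent confounders, when these are themselves nodes of the ZiG-DAG.

Section 2 defines the model, and Section 3 states the identifiability results. Section 4 gives consistent learning procedures. Section 5 shows by examples why the hypotheses are needed, and Section 6 concludes.

## 2. Partially Observed Bayesian Networks for Counts

### 2.1 Notation and Background

Let $\mathbb N=\{0,1,2,\dots\}$, and let $\mathcal G=(V,E)$ be a finite DAG. We write $pa(j)$ for the parents of $j$, and $an(O)$ for a set $O\subset V$ together with all its ancestors. A Bayesian network $\mathcal B$ on $\mathcal G$ has distribution $\prod_j\Pr(X_j=x_j\mid X_{pa(j)}=x_{pa(j)})$. Its restriction to $an(O)$ is again a Bayesian network, denoted by $\mathcal B[O]$. The law of $X_O$ depends only on $\mathcal B[O]$, so this restriction is the most that one can hope to identify. An asterisk marks the objects of a competing network.

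### 2.2 Linear ZiG-DAGs and Atomic Mixtures

A *weight* is a function on $\mathbb N$ of the form
$$
w(y)=\frac{(a_1)_y\cdots(a_p)_y}{(b_1)_y\cdots(b_q)_y\,y!},\qquad a_i,b_i>0,\quad p\in\{q,q+1\},
$$
where $(a)_y$ is the rising factorial. We call the $a_i$ and $b_i$ shapes. The series $F(\lambda)=\sum_yw(y)\lambda^y$ has radius $R=\infty$ if $p=q$ and $R=1$ if $p=q+1$. This class contains the Poisson, hyper-Poisson, geometric and negative binomial families, and the extended generalized Waring family with positive shapes.

For each of the two radii we fix a link, which is an increasing bijection $h:(0,R)\to\mathbb R$. The standard choices are log and logit. For the negative binomial, the logit link is the log link for the mean up to a shift.

**Definition 1 (Linear ZiG-DAGs; Choi and Ni, 2023)** *A linear ZiG-DAG has a weight $w_j$ at each node, with series $F_j$ and link $h_j$, and conditional distributions*
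$$
\Pr(X_j=y\mid X_{pa(j)}=u)=\pi_j(u)\,1\{y=0\}+(1-\pi_j(u))\frac{w_j(y)\lambda_j(u)^y}{F_j(\lambda_j(u))},\tag{1}
$$
$$
\operatorname{logit}\pi_j(u)=\delta_j+\sum_{k\in pa(j)}\alpha_{jk}u_k,\qquad h_j(\lambda_j(u))=\gamma_j+\sum_{k\in pa(j)}\beta_{jk}u_k.\tag{2}
$$

We call $\alpha,\beta,\gamma,\delta$ the coefficients. In the variant with *constant inflation*, each $\pi_j$ is a constant in $[0,1)$. This variant includes networks without zero inflation. In both cases every point of $\mathbb N^V$ has positive probability. An *isomorphism* is a bijection of nodes that preserves edges, weights and coefficients.

**Definition 2 (Atomic mixtures)** *A sequence $(c_y)_{y\ge1}$ is an atomic mixture if $c_y\le C^y$ for some $C$ and*
$$
c_y=w(y)\sum_t m(t)e^{ty},
$$
*where $w$ is a weight and $m:\mathbb R\to[0,\infty)$ is positive on a nonempty countable set and zero elsewhere. We call $m$ the spectrum and that set its support. A function on $\mathbb N^r$ is mixing in coordinate $l$ if, for all fixed values of the other coordinates, it is an atomic mixture in $x_l\ge1$.*

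Suppose that $l\notin K$ and that $l$ has no descendant in $K$. By (1) and the Markov property, $y\mapsto\Pr(X_l=y,X_K=x)$ is an atomic mixture with weight $w_l$ and spectrum
$$
m(t)=\sum_{u:\ \log\lambda_l(u)=t}\Pr(X_{pa(l)}=u,\ X_K=x)\,\frac{1-\pi_l(u)}{F_l(\lambda_l(u))}.\tag{3}
$$
In particular, the joint law of any nonempty set of nodes is mixing in at least one coordinate.

## 3. Identifiability Theory

We assume neither causal sufficiency of the observed nodes nor faithfulness. We use the following arithmetic condition, which holds for almost all coefficients.

**Condition 3 (Nonresonance)** *For every node $j$, the numbers $\beta_{jk}$, $k\in pa(j)$, are linearly independent over $\mathbb Q$.*

Identifiability of mixtures of a known power series family is classical (Teicher, 1961; Sapatinas, 1995). It fails when the family is unknown, since a gamma mixture of Poisson laws is negative binomial. Our first result shows that countable mixtures do not have this ambiguity, even when their support is dense or unbounded.

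**Proposition 4** *An atomic mixture determines its weight and its spectrum.*

The proofs are deferred to the appendices. By Proposition 4 and (3), the law of $X_j$ reveals the set $\gamma_j+\sum_k\mathbb N\beta_{jk}$. Under Condition 3, this set determines the number of parents and their rate coefficients. The spectrum then gives $P(u)(1-\pi_j(u))$, where $P$ is the joint law of the parents. The next result separates these two factors.

**Proposition 5** *Let $P$ be a positive probability mass function on $\mathbb N^r$, $r\ge1$. There is a countable set $S\subset\mathbb R$ with the following property. Let $L(x)=\delta+\alpha\cdot x$, where no $\alpha_l$ lies in $S$ and $e^\delta\ne\sum_xP(x)e^{-\alpha\cdot x}$. Suppose that*
$$
\frac{P}{1+e^{L}}=\frac{P^*}{1+e^{L^*}}\quad\text{on }\mathbb N^r,\tag{4}
$$
*where $L^*$ is affine and $P^*$ is a probability mass function that is mixing in some coordinate. Then $L^*=L$ and $P^*=P$.*

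The difficulty is that $P$ and $P^*$ need not be mixing in the same coordinate, because a competitor may reverse the edges among the parents. We therefore fix one reference competitor for each coordinate and compare all other competitors with it. Once $P$ is known, the argument can be repeated further upstream.

**Theorem 6** *Fix any DAG and any weights. For Lebesgue-almost all coefficients, the linear ZiG-DAG $\mathcal B$ has the following property. Let $O\subset V$, and let $\mathcal B^*$ be a nonresonant linear ZiG-DAG, of any size and with any weights, whose nodes include $O$. If $X_O$ and $X^*_O$ have the same law, then there is an isomorphism from $\mathcal B[O]$ to $\mathcal B^*[O]$ that fixes each node of $O$.*

*If both networks have constant inflation, the conclusion holds for every nonresonant $\mathcal B$.*

Taking a single node for $O$ answers our question. Its law determines hidden chains of any length, hidden nodes with only one child, and all edges among the hidden nodes. For larger $O$, the theorem recovers the hidden confounders and mediators, and hence all interventional distributions of the observed variables.

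When every node is measured, but no two on the same unit, nonresonance of the competitor can be replaced by sparsity.

**Theorem 7** *Fix any DAG and any weights. For almost all coefficients, the following holds. If $\mathcal B^*$ is any linear ZiG-DAG on $V$ and $X_j^*$ has the law of $X_j$ for each $j$, then either $\mathcal B^*=\mathcal B$ or $\mathcal B^*$ has strictly more edges.*

## 4. Algorithms

We now observe $n$ independent copies of one count $X_o$. All graphs in this section satisfy $V=an(\{o\})$ and are considered up to relabeling of the hidden nodes.

### 4.1 Bayesian Structure Learning

For coefficients of arbitrary signs, Theorem 6 combines with the argument of Doob (1949).

**Corollary 8** *Take a prior on the graphs and the orders $(p_j,q_j)$ and, given these, a Lebesgue density for the shapes and coefficients. For prior-almost every network, the posterior probability of the true graph tends to one almost surely.*

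### 4.2 Score-Based Structure Learning

Condition 3 might suggest that recovery needs infinite precision. We show that it does not for *inhibitory* networks, in which $\alpha_{jk}>0$ and $\beta_{jk}<0$ on every edge. This is the sign pattern simulated by Choi and Ni (2023, Section 5.1).

An *architecture* $\mathfrak a$ is a graph with one of three labels at each node:

- Poisson, with weight $1/y!$ and log link;
- hyper-Poisson, with weight $1/(\psi)_y$ and log link;
- negative binomial, with weight $(k)_y/y!$ and logit link.

The inhibitory coefficients and the shapes range over an open convex set $\Theta_{\mathfrak a}\subset\mathbb R^{D_{\mathfrak a}}$. Fix $A>1$. Let $K_{\mathfrak a}\subset\Theta_{\mathfrak a}$ be the box where $|\gamma_j|,|\delta_j|\le A$ and all $\alpha_{jk}$, $-\beta_{jk}$ and shapes lie in $[1/A,A]$.

Let $\Phi_{\mathfrak a}(\theta)$ be the probability mass function of $X_o$, and let $\hat f_n$ be its empirical version. We choose $(\hat{\mathfrak a},\hat\theta)$ to minimize
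$$
n\|\hat f_n-\Phi_{\mathfrak a}(\theta)\|_2^2+D_{\mathfrak a}\log n\tag{5}
$$
over all architectures and all $\theta\in K_{\mathfrak a}$. No bound on the number of nodes is supplied.

**Theorem 9** *For every architecture $\mathfrak a$ there is an open set $U\subset K_{\mathfrak a}$ of full measure such that the following hold for each $\theta\in U$.*

*(i) There is a finite $N$ with this property: if $D_{\mathfrak b}\le D_{\mathfrak a}$, $\theta^*\in K_{\mathfrak b}$, and $\Phi_{\mathfrak b}(\theta^*)$ agrees with $\Phi_{\mathfrak a}(\theta)$ on $\{0,\dots,N\}$, then $\mathfrak b=\mathfrak a$ and $\theta^*=g\theta$ for an automorphism $g$ of $\mathfrak a$.*

*(ii) Under $(\mathfrak a,\theta)$, we have $\Pr(\hat{\mathfrak a}=\mathfrak a)\to1$ and $\min_g\|\hat\theta-g\theta\|=O_P(n^{-1/2})$.*

The competitors here may be resonant. So may the true network, since $U$ is open and contains a dense set of rational points.

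## 5. Examples

**Competitors must be restricted.** The generating functions of zero-inflated geometric laws are the normalized functions $(1-cs)/(1-\lambda s)$ with $0<c<\lambda<1$. For $c<\lambda'<\lambda$,
$$
\frac{1-cs}{1-\lambda s}=\frac{1-cs}{1-\lambda's}\cdot\frac{1-\lambda's}{1-\lambda s}.
$$
Thus a hidden geometric root can always be replaced by two independent roots that share its outgoing coefficients. The new network is resonant and has the same observed law.

Similarly, in an empty graph we may add an edge with $\beta=0$ and $\alpha\ne0$, and adjust $\delta$ to preserve the mean inflation probability. No marginal changes, so the second alternative in Theorem 7 occurs.

**Nonresonance alone is not enough.** Consider a hidden root with law $P$ and an observed child with $\operatorname{logit}\pi=L=\delta+\alpha x$, where $\alpha\neq0$. Let $P$ be zero-inflated Poisson, and let $e^\delta=\sum_xP(x)e^{-\alpha x}$. Then $P^*=Pe^{-L}$ is also zero-inflated Poisson, and (4) holds with $L^*=-L$. The child has the same law under opposite effects on its zeros. Hence the hypersurface excluded in Proposition 5 is a true exception.

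**Unrestricted nonlinear inflation can hide ancestors.** Take $1\to2$, with root law $P$ and $\pi_2\ge\varepsilon$. Give node 1 a new parent that is zero with probability greater than $1-\varepsilon$. The new law of node 1 satisfies $P^*>(1-\varepsilon)P$. The function defined by $1-\pi_2^*=(1-\pi_2)P/P^*$ takes values in $(0,1)$ and leaves the law of $X_2$ unchanged. Theorem 6 therefore does not extend to nonlinear ZiG-DAGs with arbitrary functions.

**Depth is expensive.** In a chain $m\to\cdots\to1\to0$ with all $\pi_j\ge\varepsilon$, each step contracts total variation by a factor $1-\varepsilon$. Changing the law of $X_m$ changes that of $X_0$ by at most $(1-\varepsilon)^m$. Detecting the change from $X_0$ requires at least a constant times $(1-\varepsilon)^{-m}$ observations.

## 6. Discussion

We have shown that one count in a generic linear ZiG-DAG determines its entire ancestral network. For inhibitory networks, this information lies in finitely many histogram cells and can be extracted at the parametric rate. The result also measures how strong the model's assumptions are: they can determine a causal graph before any dependence has been observed.

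We have not studied the numerical minimization of (5), and the last example shows that deep ancestors need very large samples. Three questions remain open. One is to describe the exceptional set of Theorem 6 explicitly. Another is to obtain rates for coefficients of arbitrary signs. The third is to treat nonlinear effects in a fixed spline space.

## Appendix A. Proof of Proposition 4

We use Carlson's theorem (Boas, 1954, Section 9.2). Let $f$ be holomorphic and of exponential type on $\operatorname{Re}z\ge0$, with $|f(i\tau)|\le Ce^{c|\tau|}$ for some $c<\pi$. If $f$ vanishes on $\mathbb N$, then $f\equiv0$.

**Proof** Let $(w,m)$ and $(w^*,m^*)$ represent the same sequence. Write $s=\sigma+i\tau$, and let $C$ denote constants that may change from line to line.

*Interpolation.* Put $M(s)=\sum_tm(t)e^{ts}$. For an integer $n\ge1$ and $\sigma\in[n,n+1]$, we have $e^{t\sigma}\le e^{tn}+e^{t(n+1)}$. Hence $M$ is holomorphic for $\sigma>1$, and $|M(s)|\le M(n)+M(n+1)$.

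Extend $w$ by $(a)_s=\Gamma(a+s)/\Gamma(a)$ and $s!=\Gamma(s+1)$. The extension is holomorphic and has no zeros for $\sigma\ge0$. For $x\ge1$, set
$$
g(x)=\frac{\Gamma(x)}{|\Gamma(x+i\tau)|}=\prod_{k\ge0}\Big(1+\frac{\tau^2}{(x+k)^2}\Big)^{1/2}.
$$
This function is nonincreasing and satisfies $g(x)\le(1+|\tau|)g(x+1)$. Also $g(1)=(\sinh(\pi\tau)/(\pi\tau))^{1/2}\le e^{\pi|\tau|/2}$. Now
$$
\frac{|w(s)|}{w(\sigma)}=\frac{g(\sigma+1)\prod_ig(\sigma+b_i)}{\prod_ig(\sigma+a_i)}.
$$
Pair each denominator factor with a numerator factor. Each pair is at most $(1+|\tau|)^C$, and at most one numerator factor remains. The ratio is therefore at most $(1+|\tau|)^Ce^{\pi|\tau|/2}$.

Since $|(\log w)'(\sigma)|\le C\log(2+\sigma)$, both $w(\sigma)/w(n)$ and $w(\sigma)/w(n+1)$ are at most $(2+\sigma)^C$. Together with $w(n)M(n)\le C^n$, this gives
$$
|w(s)M(s)|\le C^\sigma(1+|\tau|)^Ce^{\pi|\tau|/2},\qquad\sigma\ge2.
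$$
The same bound holds for $w^*M^*$. Carlson's theorem with $z=s-2$ yields $wM=w^*M^*$ for $\sigma\ge2$.

*Recurrence.* The two supports are countable. By Dirichlet's simultaneous approximation theorem, there are $\tau_n\to\infty$ with $e^{it\tau_n}\to1$ for every $t$ in either support. Dominated convergence gives $M(\sigma+i\tau_n)\to M(\sigma)>0$, and likewise for $M^*$. Thus $\rho=w/w^*$ satisfies $\rho(\sigma+i\tau_n)\to\rho(\sigma)>0$ for every real $\sigma\ge2$.

The function $Q(s)=\rho(s+1)/\rho(s)$ is a quotient of monic polynomials, so its limit at infinity is $0$, $1$ or $\infty$. On the other hand, $Q(\sigma+i\tau_n)\to Q(\sigma)\in(0,\infty)$. Hence $Q(\sigma)=1$ for all $\sigma\ge2$. The linear factors of $Q$ therefore cancel, and so do the corresponding gamma factors of $\rho$. It follows that $\rho\equiv\rho(0)=1$.

We conclude that $w=w^*$ and $M=M^*$. Finally,
$$
m(t)e^{2t}=\lim_{T\to\infty}\frac1{2T}\int_{-T}^TM(2+i\tau)e^{-it\tau}\,d\tau,
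$$
so $m=m^*$. ∎

## Appendix B. Proof of Proposition 5

**Proof** Multiplying an atomic mixture by $1+ce^{ay}$, with $c>0$, gives an atomic mixture with the same weight and with spectrum $m(t)+c\,m(t-a)$. Hence multiplication by $1+e^L$, for affine $L$, preserves mixing in any coordinate.

*Construction of $S$.* Fix a coordinate $l$. Consider all triples $(L,L^*,P^*)$ that satisfy (4), with $L$ and $L^*$ arbitrary affine functions and $P^*$ mixing in $l$. If there are none, put $S_l=\emptyset$. Otherwise fix one such triple $(L_1,L_1^*,P_1)$ and put
$$
G=P\,(1+e^{L_1^*})=P_1\,(1+e^{L_1}).
$$
Then $G$ is mixing in $l$. Let $S_l$ be the $\mathbb Q$-linear span of the supports of the spectra of its countably many sections. The set $S=\bigcup_lS_l$ is countable and has been chosen from $P$ alone.

*Comparison.* Now let $L,L^*,P^*$ be as in the statement, with $P^*$ mixing in $l$. The function $H=P^*(1+e^{L_1^*})$ is mixing in $l$, and (4) gives
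$$
G\,(1+e^{L^*})=H\,(1+e^L).
$$
Fix the other coordinates and write $y=x_l$. Then $e^L=ce^{ay}$ and $e^{L^*}=c^*e^{a^*y}$, where $a=\alpha_l$. By Proposition 4, the sections of $G$ and $H$ have the same weight, and their spectra satisfy
$$
m_G(t)+c^*m_G(t-a^*)=m_H(t)+c\,m_H(t-a).\tag{6}
$$

Let $[t]$ denote the class of $t$ in the torsion-free group $\mathbb R/S_l$. Let $\mathcal C$ be the nonempty set of classes that meet the support of $m_H$. All terms in (6) are nonnegative, so
$$
\mathcal C\cup(\mathcal C+[a])=\{0,[a^*]\}.
$$
Since $[a]\ne0$, no finite nonempty set is invariant under translation by $[a]$. Hence $\mathcal C$ has one element and $[a^*]\ne0$. Either $\mathcal C=\{0\}$ and $[a^*]=[a]$, or $\mathcal C=\{-[a]\}$ and $[a^*]=-[a]$. The case is determined by $a$ and $a^*$, so it is the same for all sections.

In the first case, restricting (6) to the class $0$ gives $m_G=m_H$. Thus $G=H$, and so $P=P^*$, on $\{x_l\ge1\}$. By (4), the affine functions $L$ and $L^*$ agree on this set, and hence everywhere. Then $P=P^*$ everywhere.

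In the second case, the same restriction gives $m_G(t)=c\,m_H(t-a)$. Thus $G=He^L$, and so $P=P^*e^L$, on $\{x_l\ge1\}$. Substitution in (4) gives $L^*=-L$ on this set, and hence everywhere. Now (4) gives $P^*=Pe^{-L}$ everywhere. Summing over $x$ yields $e^\delta=\sum_xP(x)e^{-\alpha\cdot x}$, which was excluded. ∎

## Appendix C. Proof of Theorem 6

We begin with what can be read directly from the spectrum of one node.

**Lemma 10** *Let $\mathcal B$ be nonresonant, let $\mathcal B^*$ be arbitrary, and suppose that $X_j$ and $X^*_{j^*}$ have the same law. Then $w_j=w^*_{j^*}$, $\gamma_j=\gamma^*_{j^*}$ and $|pa(j)|\le|pa^*(j^*)|$, with equality if $\mathcal B^*$ is nonresonant. When equality holds, there is a bijection $\varphi:pa(j)\to pa^*(j^*)$ that preserves the coefficients $\beta$. With the parents listed in matching order,*
$$
\Pr(X_{pa(j)}=u)(1-\pi_j(u))=\Pr(X^*_{pa^*(j^*)}=u)(1-\pi^*_{j^*}(u))\quad\text{for all }u.\tag{7}
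$$

**Proof** Apply Proposition 4 and (3) with $K=\emptyset$. The weights agree, and hence so do the series and the links. The supports of the spectra also agree. Since all parent configurations have positive probability,
$$
\gamma_j+\Lambda=\gamma^*_{j^*}+\Lambda^*,\qquad\Lambda=\sum_k\mathbb N\beta_{jk},\quad\Lambda^*=\sum_k\mathbb N\beta^*_{j^*k}.
$$
The translations that map $\gamma_j+\Lambda$ into itself are exactly the elements of $\Lambda$, and the same holds with asterisks. So $\Lambda=\Lambda^*$. Nonresonance then gives $\gamma_j-\gamma^*_{j^*}\in\Lambda\cap(-\Lambda)=\{0\}$.

Nonresonance also shows that the $\beta_{jk}$ are distinct and nonzero, and that none is a sum of two nonzero elements of $\Lambda$. Each must therefore occur among the $\beta^*_{j^*k}$, which proves the inequality. The $\beta^*_{j^*k}$ lie in a $\mathbb Q$-space of dimension $|pa(j)|$, so their independence forces equality.

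In the case of equality, $\lambda_j$ and $\lambda^*_{j^*}$ are the same injective function. Equating the spectra (3) gives (7). ∎

**Proof of Theorem 6** Call a node $j$ *regular* if (7) implies $\pi_j=\pi^*_{j^*}$, for every competing network, every node $j^*$ with $|pa(j)|$ parents, and every ordering of those parents. The two parent vectors in (7) then have the same law.

*Step 1: almost surely, all nodes are regular.* Roots are regular. Within the class of networks with constant inflation, every node is regular, as we see by summing (7) over $u$.

In general, the law $P$ of $X_{pa(j)}$ does not involve $(\alpha_j,\delta_j)$, and the law of the competing parents is mixing in some coordinate. Fix all parameters other than $(\alpha_j,\delta_j)$. By Proposition 5, $j$ is regular unless $(\alpha_j,\delta_j)$ lies on one of countably many hyperplanes or on the graph of one measurable function. This is a null set.

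The set of parameters at which $j$ is not regular is a countable union of projections of Borel sets. The union runs over the competing graph, its orders $(p,q)$, the node $j^*$ and the ordering of its parents. Such a set is analytic, and analytic sets are universally measurable (Kechris, 1995, Theorem 21.10). By Tonelli's theorem it is null. This argument applies both when the shapes are fixed and when they are counted among the parameters.

From now on, $\mathcal B$ is nonresonant and all its nodes are regular.

*Step 2: depths agree.* The depth of a node is the length of the longest directed path ending at it. Suppose that $X_j$ and $X^*_{j^*}$ have the same law. Lemma 10 and regularity match their parents bijectively, and matched parents have equal laws. By induction on the depth of $j$, the nodes $j$ and $j^*$ have the same depth.

*Step 3: peeling.* We prove the following by induction on $|an(O)|$. If $\iota:O\to V^*$ is injective and $X_O$ has the law of $X^*_{\iota(O)}$, then $\iota$ extends to an isomorphism $\mathcal B[O]\to\mathcal B^*[\iota(O)]$. This is trivial for empty $O$.

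Choose $j\in O$ of greatest depth, and put $K=O\setminus\{j\}$ and $j^*=\iota(j)$. Then $j$ has no descendant in $K$. By Step 2, $j^*$ has no descendant in $\iota(K)$. Lemma 10 and regularity give a bijection $\varphi$ of the parent sets under which $j$ and $j^*$ have the same weight and coefficients.

For each $x$, apply Proposition 4 to $y\mapsto\Pr(X_j=y,X_K=x)$. Since $\lambda_j$ is injective, (3) gives
$$
\Pr(X_K=x,\ X_{pa(j)}=u)=\Pr(X^*_{\iota(K)}=x,\ X^*_{\varphi(pa(j))}=u)\quad\text{for all }x,u.
$$
By full support, two nodes of a network coincide exactly when their variables are almost surely equal. Hence, for $k\in K$ and $k'\in pa(j)$, we have $k=k'$ if and only if $\iota(k)=\varphi(k')$.

The maps $\iota|_K$ and $\varphi$ therefore combine into an injection $\iota'$ on $O'=K\cup pa(j)$ that preserves the joint law. Moreover, $an(O')=an(O)\setminus\{j\}$, and the corresponding identity holds in $\mathcal B^*$. By induction, $\iota'$ extends to an isomorphism of these smaller networks. The nodes $j$ and $j^*$ have no children in them, and $\varphi$ matches their incoming edges. Adding $j\mapsto j^*$ completes the isomorphism. ∎

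## Appendix D. Proofs of Theorem 7 and Corollary 8

**Proof of Theorem 7** For almost all coefficients, $\mathcal B$ is nonresonant, its nodes are regular, and the $\gamma_j$ are distinct. Suppose that $|E^*|\le|E|$. Lemma 10 gives $|pa^*(j)|\ge|pa(j)|$ for every $j$, so equality holds throughout.

By the lemma and regularity, each node $j$ has the same weight and coefficients in both networks, up to a bijection $\varphi:pa(j)\to pa^*(j)$. For $k\in pa(j)$, the variable $X_k$ has the law of $X^*_{\varphi(k)}$, which is the law of $X_{\varphi(k)}$. Applying Lemma 10 within $\mathcal B$ gives $\gamma_k=\gamma_{\varphi(k)}$. Hence $\varphi(k)=k$, and $\mathcal B^*=\mathcal B$. ∎

**Proof of Corollary 8** Choose a Borel set of prior probability one that consists of nonresonant networks with the property in Theorem 6. Within it, the sets of laws of $X_o$ produced by different graphs are disjoint and analytic. The law of $X_o$ is almost surely the limit of $\hat f_n$. The graph is therefore almost surely equal to a measurable function of the infinite sample. By martingale convergence, the posterior probability of each graph tends to the indicator that it is the true one. ∎

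## Appendix E. Proof of Theorem 9

**Proof** Write $D=D_{\mathfrak a}$.

*Step 1: analyticity.* Let the parameter range over a small complex neighborhood of a point of $\Theta_{\mathfrak a}$. There $\operatorname{Re}\alpha_{jk}\ge\varepsilon_0$ and $\operatorname{Re}\beta_{jk}\le-\varepsilon_0$ for some $\varepsilon_0>0$. Outside a fixed finite set of parent values $u$, both $\lambda_j(u)$ and $1-\pi_j(u)$ are holomorphic and uniformly small, and $|F_j(\lambda_j(u))|\ge1/2$. We handle the remaining $u$ by continuity, shrinking the neighborhood.

Thus $\pi_j(u)$ and $1/F_j(\lambda_j(u))$ are holomorphic and uniformly bounded, and $|\lambda_j(u)|\le\bar\lambda_j<R_j$. Also $|w_j|\le\bar w_j$, where $\bar w_j$ is the weight at the center with $\psi$ halved or $k$ doubled. Each conditional probability (1) is therefore holomorphic and bounded by the summable sequence $C\bar w_j(y)\bar\lambda_j^y$, uniformly in $u$.

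It follows that the sum of the joint probabilities converges uniformly. Each coordinate of $\Phi_{\mathfrak a}$ is real analytic, and $\Phi_{\mathfrak a}$ is continuous into $\ell^2$. There are finitely many architectures of each dimension, so (5) has a minimizer for $n\ge2$.

*Step 2: nonresonant competitors.* Let $\Theta^\circ\subset\Theta_{\mathfrak a}$ consist of the nonresonant parameters that have the property in Theorem 6 and have no $\psi$ equal to 1. It has full measure by Step 1 of the proof of that theorem.

Let $\theta\in\Theta^\circ$, and let $(\mathfrak b,\theta^*)$ be a nonresonant competitor with the same law and $D_{\mathfrak b}\le D$. The two networks are isomorphic. Their labels could differ only if $\mathfrak b$ represented a Poisson node as hyper-Poisson with $\psi=1$, which would give $D_{\mathfrak b}>D$. So $\mathfrak b=\mathfrak a$ and $\theta^*=g\theta$. In particular, $\Phi_{\mathfrak a}$ is finite-to-one on $\Theta^\circ$.

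*Step 3: full rank.* Let $r$ be the largest dimension, over $\Theta_{\mathfrak a}$, of the span of the gradients of the coordinates of $\Phi_{\mathfrak a}$. Near a point where it is attained, choose $r$ coordinates with independent gradients. Complete them to local coordinates $(v,v')$ on a box in $\mathbb R^r\times\mathbb R^{D-r}$. By maximality of $r$, the map $\Phi_{\mathfrak a}$ does not depend on $v'$.

If $r<D$, Fubini's theorem gives a slice with constant $v$ that contains infinitely many points of $\Theta^\circ$. This contradicts Step 2. Hence there are cells $y_1,\dots,y_D$ whose probabilities form a map $\Psi_{\mathfrak a}:\Theta_{\mathfrak a}\to\mathbb R^D$ with Jacobian determinant not identically zero. By analyticity, the zero set $Z$ of this determinant is null.

*Step 4: resonant competitors.* For $D_{\mathfrak b}\le D$, let $\Psi_{\mathfrak b}$ record the same cells. The resonant points of $\Theta_{\mathfrak b}$ lie on countably many hyperplanes, each of dimension less than $D$. Their image under the smooth map $\Psi_{\mathfrak b}$ is null in $\mathbb R^D$. Its preimage under $\Psi_{\mathfrak a}$ is also null, because $\Psi_{\mathfrak a}$ is a local diffeomorphism off $Z$.

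Let $\mathcal K$ be the disjoint union of the boxes $K_{\mathfrak b}$ with $D_{\mathfrak b}\le D$, which is compact. Let $U$ be the set of interior points $\theta\notin Z$ of $K_{\mathfrak a}$ whose law is produced in $\mathcal K$ only by the points $g\theta$. We have shown that $U$ has full measure.

*Step 5: stability.* Fix $\theta\in U$. There are an open ball $W$ around $\theta$ and $c>0$ such that
$$
\|\Psi_{\mathfrak a}(\theta')-\Psi_{\mathfrak a}(\theta'')\|\ge c\|\theta'-\theta''\|,\qquad\theta',\theta''\in W.\tag{8}
$$
Every point of the compact set $\mathcal K\setminus\bigcup_ggW$ gives a law different from $\Phi_{\mathfrak a}(\theta)$. By compactness, there are $N\ge\max_iy_i$ and $\varepsilon>0$ such that each of these laws differs from $\Phi_{\mathfrak a}(\theta)$ by at least $2\varepsilon$ in some cell $y\le N$. The difference remains at least $\varepsilon$ when $\theta$ is replaced by any sufficiently close point. Together with (8), this proves (i) and shows that $U$ is open.

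*Step 6: estimation.* Put $f=\Phi_{\mathfrak a}(\theta)$. Since $\mathbb E\|\hat f_n-f\|_2^2\le1/n$, the event $n\|\hat f_n-f\|_2^2<\log n$ has probability tending to one. On this event the true score is below $(D+1)\log n$. Hence $D_{\hat{\mathfrak a}}\le D$, and the fitted law is within $O(\sqrt{\log n/n})$ of $f$.

For large $n$, Step 5 forces $\hat{\mathfrak a}=\mathfrak a$ and $\hat\theta\in gW$ for some $g$. The fitted and true penalties are then equal, so $\|\Phi_{\mathfrak a}(\hat\theta)-f\|_2\le2\|\hat f_n-f\|_2$. By (8),
$$
\|\hat\theta-g\theta\|\le 2c^{-1}\|\hat f_n-f\|_2=O_P(n^{-1/2}).\qquad∎
$$
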